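\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\XX{\mathbf{X}}
\def\AA{\mathbf{A}}
\def\KK{\mathbf{K}}
\def\ZZ{\mathbf{Z}}
\def\II{\mathbf{I}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\OO{\boldsymbol{\mathcal{O}}}
\def\cE{\boldsymbol{\mathcal{E}}}
\def\fX{\boldsymbol{\mathfrak{X}}}
\def\fG{\boldsymbol{\mathfrak{G}}}
\def\fH{\boldsymbol{\mathfrak{H}}}
\def\fB{\boldsymbol{\mathfrak{B}}}
\DeclareMathOperator{\card}{card}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Absorbing Markov Decision Processes: Purification by Persistent Noise and Finite Mixtures of Deterministic Policies for Infinitely Many Criteria}
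\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dufour and Prieto-Rumeau proved that, in a uniformly absorbing Markov decision process with $d$ bounded rewards, mixtures of $d+1$ deterministic stationary policies attain every performance vector. We obtain bounds on the order of the mixture that do not depend on the number of criteria. Our models are absorbing, not necessarily uniformly, with a measurable state space, a Borel action space and integrable rewards.

The main step is a purification theorem. Suppose that a stationary policy depends only on an autonomous, countably generated factor of the state, and that the state is conditionally atomless given this factor wherever the policy randomizes. Then a deterministic stationary policy reproduces the entire occupancy measure of the factor and the action. The rest of the state may be serially dependent, controlled, or constant in time. If the atomlessness condition fails only over finitely many values of the factor, which carry $k<\infty$ extra actions in total, then one mixture of order $k+1$ matches all criteria that depend on the factor and the action.

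For $d<\infty$ arbitrary criteria, the order $1+\min\{d,\kappa\}$ suffices, where $\kappa$ counts the extra actions at atoms. In every model this is the least order valid for all bounded rewards if $d>\kappa$, and it exceeds that order by at most one otherwise. When the action space is finite, we also determine the least order for countably many bounded criteria.
\end{abstract}

\section{Introduction}
\label{sec-1}

We consider a discrete-time Markov decision process (MDP) $\mathsf{M}$ with a measurable state space $(\XX,\fX)$, a Borel action space $\AA$ and a fixed initial distribution. The model is absorbing: under each policy $\pi\in\mathbf{\Pi}$ the state enters, in finite expected time, a set $\Delta$ that it cannot leave. The occupancy measure $\mu_\pi$ counts the expected visits of the state--action process before that time. A reward $r$ with $d$ components gives the performance vector
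$$\mathcal{R}(\pi)=\int_{\XX\times\AA}r(x,a)\,\mu_\pi(dx,da).$$
Let $\mathbb{D}$ be the class of deterministic stationary policies, and let $\mathbb{F}_n$ be the class of their mixtures of order $n$, whose occupancy measures are convex combinations of $n$ measures $\mu_\phi$ with $\phi\in\mathbb{D}$. A class of policies is sufficient if it attains all of $\mathcal{R}(\mathbf{\Pi})$.

Dufour and Prieto-Rumeau \cite[Theorem 4.4]{DP-mix} showed that $\mathbb{F}_{d+1}$ is sufficient when the model is uniformly absorbing, $r$ is bounded and $d$ is finite. The number $d+1$ comes from a dimension count in $\RR^d$. It takes no account of the dynamics, and it gives no information when there are infinitely many criteria, for instance when a whole distribution of states and actions is prescribed. We replace it by quantities that depend on the dynamics.

\bigskip

Our first objective is to remove randomization while preserving infinitely many criteria. We call a countably generated $\sigma$-algebra $\fG\subset\fX$ a \emph{factor} if it defines an MDP by itself (Definition \ref{def-factor}). The typical case is a state $x=(y,z)$ in which the admissible actions, the absorption and the motion of $y$ do not involve $z$. Let $\sigma$ be a $\fG$-measurable stationary policy such that $\mu_\sigma^\XX$ is conditionally atomless given $\fG$ on the set where $\sigma$ randomizes. Theorem \ref{thm-factor} provides $\phi\in\mathbb{D}$ with
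$$\mu_\phi=\mu_\sigma\quad\text{on the whole of }\fG\otimes\fB(\AA).$$
In particular, any independent Markov chain with atomless one-dimensional laws can serve as the only source of randomness of a stationary controller (Corollary \ref{cor-signal}).

For finitely many criteria, the sufficiency of $\mathbb{D}$ in atomless uniformly absorbing models is due to Feinberg and Piunovskiy \cite[Theorem 3.8]{FP19}; it was extended to measurable state spaces in \cite{DP-chat}. Conditional versions of Lyapunov's convexity theorem and of static purification can be found in \cite{DE76,JN-DWW}. Such results were applied to stochastic games by He and Sun \cite{HS17}, and to constrained MDPs by Ja\'skiewicz and Nowak \cite{JN-MDP}. In these applications the transition probabilities have densities that are $\fG$-measurable in the arrival state, so the part of the state not seen by $\fG$ is drawn afresh at each step. We make no such assumption. The difficulty is that a policy which uses a persistent noise correlates it with the future of the factor, and so changes the conditional law on which the purification was based.

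Our proof borrows from the Baire category approach to bang-bang theorems \cite{BP95,DBP10} and from convex integration \cite{DS09}: a functional that measures the lack of extremality is decreased by a quadratic amount through weakly small oscillations. As in \cite{DP-chat}, a policy is perturbed at a single time. The additional ingredient is that these oscillations are small \emph{in total variation} on the factor, where the error can then be repaired exactly.

\bigskip

Our second objective is to find the order of the mixtures that a given model requires. For constrained problems with $J$ constraints, optimal mixtures of $J+1$ deterministic stationary policies were obtained under continuity and compactness conditions by Feinberg and Rothblum \cite[Theorem 9.2]{FR12} and by Piunovskiy and Zhang \cite[Theorem 2]{PZ24}. Measuring randomization by the number of extra actions is classical; see \cite{FS96}. Recently L\'opez-Caro, Jonsson and Calvo-Fullana \cite{LJC26} showed, again under continuity and compactness conditions, that a nonstationary Borel problem has an optimal policy that randomizes only at finitely many state--time atoms, and they split this policy into deterministic Markov policies. All these results concern finitely many criteria.

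In Theorem \ref{thm-main} we prove, for every absorbing model and for integrable rewards, that
\begin{align*}
\mathcal{R}(\mathbf{\Pi})&=\mathcal{R}\big(\mathbb{F}_{1+\min\{d,\kappa(\mathsf{M})\}}\big) &&\text{if } d<\infty,\\
\mathcal{R}(\mathbf{\Pi})&=\mathcal{R}\big(\mathbb{F}_{1+\kappa_{\fG}(\mathsf{M})}\big) &&\text{if } d\le\infty,\ r \text{ is $\fG\otimes\fB(\AA)$-measurable and }\kappa_{\fG}(\mathsf{M})<\infty.
\end{align*}
Here $\kappa(\mathsf{M})$ counts the extra actions at atoms, and $\kappa_{\fG}(\mathsf{M})$ is its analogue relative to a factor $\fG$ (Definition \ref{def-kappa}). The first line contains \cite[Theorem 4.4]{DP-mix}. In the second line the order does not depend on $d$, and one mixture serves for all the rewards at once.

Theorem \ref{thm-order} gives lower bounds in each individual model. For $d<\infty$, the least order valid for all bounded rewards is $\kappa(\mathsf{M})+1$ if $d>\kappa(\mathsf{M})$. Otherwise it is $d$ or $d+1$; both values occur, and we do not characterize the two cases. If performance vectors only have to be dominated, the least order is exactly $\min\{d,\kappa(\mathsf{M})+1\}$. For $d=\infty$ and a finite action space, the least order is $\kappa(\mathsf{M})+1$ under a saturation condition and is infinite otherwise. This last statement is a dynamic counterpart of the role played by saturated spaces in static purification \cite{LS09}.

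\bigskip

Section \ref{sec-2} describes the model and its factors. The purification theorems are proved in Section \ref{sec-3}, and Section \ref{sec-4} deals with finite mixtures and their minimal order.

\paragraph{Notation and terminology}
We put $\NN=\{0,1,\ldots\}$ and $\NN^*=\NN\setminus\{0\}$. The indicator of a set $B$ is $\II_B$, and $\mathbb{I}_B$ is the kernel $\II_B(x)\delta_x$. We write $\mu(f)$ for an integral, $\|\cdot\|$ for the total variation norm, and $\mu^\XX$ for the first marginal of a measure on $\XX\times\AA$. For a kernel $P$, the symbols $Pf$, $\mu P$ and $\mu\otimes P$ have their usual meaning.

Let $\lambda$ be a finite measure on $(\XX,\fX)$ and let $\fG\subset\fX$ be a $\sigma$-algebra. A set $E\in\fX$ with $\lambda(E)>0$ is a \emph{$\fG$-atom} of $\lambda$ if each measurable subset of $E$ is $\lambda$-a.e.\ equal to $E\cap B$ for some $B\in\fG$. Ordinary atoms correspond to the trivial $\sigma$-algebra. A set that contains no $\fG$-atom of $\lambda$ contains no $\fG$-atom of any finite $\lambda'\ll\lambda$. We use Maharam's lemma in the following form (see \cite[331B]{Fremlin} and \cite{Delbaen}): if a probability measure has no $\fG$-atom, then there is a measurable $U:\XX\to[0,1]$ that is uniformly distributed and independent of $\fG$.

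\section{The Markov control model}
\label{sec-2}

This section fixes the framework, which is that of \cite{DP-mix} apart from the rewards, and introduces the factors of a model.

\subsection{The model}

A model $\mathsf{M}=(\XX,\AA,\{\AA(x)\}_{x\in\XX},Q,\eta)$ is given by the following data.
\begin{itemize}
\item A measurable state space $(\XX,\fX)$.
\item A Borel action space $\AA$, which we identify with a Borel subset of $[0,1]$.
\item Sets $\AA(x)$ of admissible actions. We assume that $\KK=\{(x,a):a\in\AA(x)\}$ belongs to $\fX\otimes\fB(\AA)$ and contains the graph of a measurable map $\theta:\XX\to\AA$.
\item A stochastic kernel $Q$ on $\XX$ given $\XX\times\AA$, and an initial distribution $\eta$.
\end{itemize}
The set of all randomized history-dependent policies is $\mathbf{\Pi}$. Under $\pi\in\mathbf{\Pi}$, the state--action process $(X_t,A_t)_{t\in\NN}$ has law $\PP_\pi$, with expectation $\EE_\pi$. Stationary policies are identified with the set $\mathbb{S}$ of stochastic kernels $\sigma$ such that $\sigma(\AA(x)|x)=1$ for all $x$, and deterministic stationary policies with the set $\mathbb{D}$ of measurable selectors of $\KK$. The set $\mathbb{C}\subset\mathbb{S}$ of chattering policies consists of the finite sums $\sum_i\beta_i(x)\delta_{\phi_i(x)}$ with measurable weights $\beta_i$ and $\phi_i\in\mathbb{D}$. For $\sigma\in\mathbb{C}$ we put $\KK(\sigma)=\{(x,a):\sigma(\{a\}|x)>0\}$; this set is measurable and has a measurable selector.

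The mean action and the randomization region of $\sigma\in\mathbb{S}$ are
$$m_\sigma(x)=\int_\AA a\,\sigma(da|x),\qquad R_\sigma=\Big\{x:\int_\AA(a-m_\sigma(x))^2\sigma(da|x)>0\Big\}.$$
For $\tau\in\mathbb{S}$ we write $\tau\prec\sigma$ if $\tau(da|x)=q(x,a)\sigma(da|x)$ for all $x$, with $q$ measurable. In that case $R_\tau\subset R_\sigma$.

\subsection{Occupancy measures and absorbing models}

\begin{definition}
Let $\Delta\in\fX$ and $T=\inf\{t:X_t\in\Delta\}$. The model is \emph{absorbing} if $Q(\Delta|x,a)=1$ on $\Delta\times\AA$ and $\EE_\pi[T]<\infty$ for all $\pi\in\mathbf{\Pi}$. The \emph{occupancy measure} of $\pi$ is then
$$\mu_\pi(\Gamma)=\EE_\pi\Big[\sum_{t<T}\II_\Gamma(X_t,A_t)\Big],$$
and we put $\OO=\{\mu_\pi:\pi\in\mathbf{\Pi}\}$.
\end{definition}

\emph{From now on $\mathsf{M}$ is absorbing}, and $\eta(\Delta)<1$ to avoid a trivial case. Uniform absorption, which means that $\sup_\pi\EE_\pi[(T-n)^+]\to0$, is never assumed.

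Put $\eta_0=\eta\mathbb{I}_{\Delta^c}$ and $P=Q\mathbb{I}_{\Delta^c}$. For $\tau\in\mathbb{S}$ and a finite measure $\zeta$ on $\XX$, let
$$P_\tau(\cdot|x)=\int_\AA P(\cdot|x,a)\tau(da|x),\qquad \zeta G_\tau=\sum_{t\ge0}(\zeta P_\tau^t)\otimes\tau,$$
so that $\mu_\tau=\eta_0G_\tau$. A finite nonnegative measure $\rho$ carried by $\KK$ is a \emph{flow from $\zeta$} if $\rho^\XX=\zeta+\rho P$. Whenever $\zeta G_\tau$ is finite, it is a flow from $\zeta$.

\begin{remark}
\label{rem-basic}
We will use the following standard facts.
\begin{enumerate}[label=(\alph*)]
\item A finite measure $\rho$ carried by $\KK$ can be written as $\rho^\XX\otimes\tau$ with $\tau\in\mathbb{S}$; see \cite[Lemma 1.1]{DP-chat}. If $\rho\ll\mu_\sigma$ with $\sigma\in\mathbb{S}$, normalizing the density in the action variable gives a version $\tau\prec\sigma$.
\item Every element of $\OO$ equals $\mu_\sigma$ for some $\sigma\in\mathbb{S}$; see \cite[Proposition 3.3(ii)]{DP24}.
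\item Consider a countable convex combination of laws $\PP_\pi$. Disintegrating the law of $(X_t,A_t)$ for each $t$ gives a Markov policy with the same one-dimensional laws; this is the argument of Derman and Strauch \cite{DS66}. Hence $\OO$ is closed under countable convex combinations, and therefore $\sup_\pi\EE_\pi[T]<\infty$.
\item If $\zeta\ll\mu_\sigma^\XX$ and $\tau(\cdot|x)\ll\sigma(\cdot|x)$ for all $x$, then $\zeta G_\tau\ll\mu_\sigma$. Indeed $\zeta\otimes\tau\ll\mu_\sigma$, so $\zeta P_\tau\ll\mu_\sigma P\le\mu_\sigma^\XX$, and we can iterate. Moreover, changing $\tau$ on a $\mu_\tau^\XX$-null set does not change $\mu_\tau$. It follows that, for $\sigma\in\mathbb{C}$, every $\nu\in\OO$ carried by $\KK(\sigma)$ satisfies $\nu\ll\mu_\sigma$.
\end{enumerate}
\end{remark}

\begin{definition}
The class $\mathbb{F}_n$ consists of those $\gamma\in\mathbb{S}$ for which $\mu_\gamma$ is a convex combination of at most $n$ measures $\mu_\phi$ with $\phi\in\mathbb{D}$.

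A \emph{reward} with $d\in\NN^*\cup\{\infty\}$ components is a sequence $r$ of $d$ real measurable functions on $\XX\times\AA$. The vector $\mathcal{R}(\pi)=\mu_\pi(r)$ is defined when every component is $\mu_\pi$-integrable. For $\mathbf{\Lambda}\subset\mathbf{\Pi}$, the set of those vectors $\mathcal{R}(\pi)$, $\pi\in\mathbf{\Lambda}$, that are defined is written $\mathcal{R}(\mathbf{\Lambda})$. The class $\mathbf{\Lambda}$ is \emph{sufficient} if $\mathcal{R}(\mathbf{\Lambda})=\mathcal{R}(\mathbf{\Pi})$.
\end{definition}

\subsection{Factors}

\begin{definition}
\label{def-factor}
A \emph{factor} of $\mathsf{M}$ is a countably generated $\sigma$-algebra $\fG\subset\fX$ such that
\begin{itemize}
\item $\Delta\in\fG$, $\KK\in\fG\otimes\fB(\AA)$, and $\KK$ has a $\fG$-measurable selector;
\item $Q(B|\cdot)$ is $\fG\otimes\fB(\AA)$-measurable for every $B\in\fG$.
\end{itemize}
\end{definition}

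Replacing $\fX$ by $\fG$ gives an absorbing model $\mathsf{M}_{\fG}$, whose policies are also policies of $\mathsf{M}$. Its set of stationary policies is denoted by $\mathbb{S}_{\fG}$. A bar over a measure indicates its restriction to $\fG$ or to $\fG\otimes\fB(\AA)$. For $\tau\in\mathbb{S}_{\fG}$, the restriction of $\zeta G_\tau$ is the measure $\bar\zeta G_\tau$ computed in $\mathsf{M}_{\fG}$.

\begin{lemma}
\label{lem-factor}
\begin{enumerate}[label=(\alph*)]
\item Any countable family of measurable functions on $\XX\times\AA$ is $\fG\otimes\fB(\AA)$-measurable for some factor $\fG$.
\item For every factor $\fG$ and every $\pi\in\mathbf{\Pi}$ there is $\sigma\in\mathbb{S}_{\fG}$ with $\bar\mu_\sigma=\bar\mu_\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The measurability of a function on $\XX\times\AA$ involves only countably many sets of $\fX$. Choose a countable algebra $\mathcal{A}_0\subset\fX$ that accounts for the given functions and for $\Delta$, $\KK$ and $\theta$. Then choose countable algebras $\mathcal{A}_{n+1}\supset\mathcal{A}_n$ that account for the functions $Q(B|\cdot)$, $B\in\mathcal{A}_n$. By the monotone class theorem, $\bigcup_n\mathcal{A}_n$ generates a factor.

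(b) Let $\nu_t$ be the law of $(X_t,A_t)$ under $\pi$. Then $\bar\nu_{t+1}^\XX=\bar\nu_tQ$ in $\mathsf{M}_{\fG}$. The disintegrations of the measures $\bar\nu_t$ therefore form a Markov policy of $\mathsf{M}_{\fG}$ with occupancy measure $\bar\mu_\pi$. Apply Remark \ref{rem-basic}(b) in $\mathsf{M}_{\fG}$.
\end{proof}

\section{Purification of occupancy measures}
\label{sec-3}

In this section we prove two purification theorems, one for finitely many arbitrary criteria and one for all the criteria carried by a factor. Both follow from Proposition \ref{prop-scheme}, which produces a deterministic policy as soon as the conditional variance of the action can be decreased by weakly small perturbations.

\bigskip

We begin with two lemmas that take the place of uniform absorption. For a measurable $h:\XX\to[0,\infty]$, put
$$\KK_h=\{(x,a)\in\KK:\ 1+Ph(x,a)\le h(x)<\infty\}.$$
The first lemma holds for any substochastic kernel $P$ and any stochastic kernel $\tau$.

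\begin{lemma}
\label{lem-drift}
Let $\rho=\rho^\XX\otimes\tau$ be a flow from $\zeta$ carried by $\KK_h$. Then
\begin{equation}
\label{eq-drift}
\rho^\XX(\{h\le L\})\le L\,\zeta(\XX)\quad\text{for all }L\ge1,
\end{equation}
and $\rho=\zeta G_\tau$.
\end{lemma}
\begin{proof}
On $\KK_h$ we have $P(h\wedge L)\le(h-1)\wedge L\le h\wedge L-\II_{\{h\le L\}}$. Integrating $h\wedge L$ in the flow equation gives
$$\rho^\XX(h\wedge L)\le L\zeta(\XX)+\rho^\XX(h\wedge L)-\rho^\XX(\{h\le L\}),$$
which is \eqref{eq-drift}. Iterating $\rho^\XX=\zeta+\rho^\XX P_\tau$ shows that $\zeta G_\tau\le\rho$. The difference is a flow from $0$ carried by $\KK_h$, and it vanishes by \eqref{eq-drift}.
\end{proof}

\begin{lemma}
\label{lem-h}
For every $\sigma\in\mathbb{S}$ there is a measurable $h$ such that $\mu_\sigma$ is carried by $\KK_h$. Consequently, every flow $\rho=\rho^\XX\otimes\tau$ from $\zeta$ with $\rho\ll\mu_\sigma$ equals $\zeta G_\tau$.
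\end{lemma}
\begin{proof}
Let $h_0=0$ and $h_{j+1}=1+e_j$, where $e_j(x)$ is the essential supremum of $Ph_j(x,\cdot)$ with respect to $\sigma(\cdot|x)$. The function $e_j$ is measurable, being a limit of $L^p$ norms. We have $h_j\le j$, and $h_j$ increases to a limit $h$.

Fix $\varepsilon>0$, and let $\sigma_j(\cdot|x)$ be $\sigma(\cdot|x)$ conditioned on $\{a:Ph_j(x,a)>e_j(x)-\varepsilon\}$. Put $v_0=0$ and $v_{j+1}=1+P_{\sigma_j}v_j$. By induction, $v_j\ge h_j-j\varepsilon$. A Markov policy $\pi$ that begins with $\sigma_{j-1},\ldots,\sigma_0$ satisfies $\EE_\pi[T\wedge j]=\eta_0(v_j)$. Letting $\varepsilon\to0$ and then $j\to\infty$, we obtain $\eta_0(h)\le\sup_\pi\EE_\pi[T]<\infty$.

For each $x$, monotone convergence gives $1+Ph(x,a)\le h(x)$ for $\sigma(\cdot|x)$-a.e.\ $a$. Hence $\eta_0P_\sigma^t(h)\le\eta_0(h)$ for all $t$, so $h$ is finite $\mu_\sigma^\XX$-a.e. This proves the first claim. The second follows from Lemma \ref{lem-drift}.
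\end{proof}

For a finite measure $\nu$ on $\XX\times\AA$, define
$$V(\nu)=\inf_g\int(a-g(x))^2\,\nu(dx,da),$$
where $g$ ranges over the bounded measurable functions on $\XX$. If $\nu=\nu^\XX\otimes\tau$, the infimum is attained at $m_\tau$. It may thus be restricted to functions with values in $[0,1]$, whence
\begin{equation}
\label{eq-lip}
|V(\nu)-V(\nu')|\le\|\nu-\nu'\|.
\end{equation}
Putting $V_n(\tau)=V(\eta_0P_\tau^n\otimes\tau)$, we have $V(\mu_\tau)=\sum_{n\ge0}V_n(\tau)$.

\begin{proposition}
\label{prop-scheme}
Suppose that $\fX$ is countably generated. Let $\sigma\in\mathbb{S}$, put $\ell=\mu_\sigma(\XX\times\AA)$, and let $w:\XX\times\AA\to[1,\infty)$ be measurable and $\mu_\sigma$-integrable. Let $\mathcal{F}$ be a countable family of measurable functions $f$ with $|f|\le w$ that contains the constant $1$, and put
$$\cE=\{\nu\in\OO:\ \nu\ll\mu_\sigma,\ \nu(w)<\infty,\ \nu(f)=\mu_\sigma(f)\text{ for all }f\in\mathcal{F}\}.$$
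Assume that, for each $\tau\prec\sigma$ with $\mu_\tau\in\cE$ and each $n\in\NN$, there is a sequence $(\nu_k)$ in $\cE$ such that
\begin{align}
&\nu_k(f)\to\mu_\tau(f)\quad\text{for every measurable $f$ with }|f|\le w,\label{eq-weak}\\
&\limsup_kV(\nu_k)\le V(\mu_\tau)-V_n(\tau)^2/\ell.\label{eq-gain}
\end{align}
Then there is $\phi\in\mathbb{D}$ with $\mu_\phi(w)<\infty$ and $\mu_\phi(f)=\mu_\sigma(f)$ for all $f\in\mathcal{F}$.
\end{proposition}
\begin{proof}
Take $h$ from Lemma \ref{lem-h}. By that lemma and Remark \ref{rem-basic}(a), every element of $\cE$ equals $\mu_\tau$ for some $\tau\prec\sigma$. It has mass $\ell$ and is carried by $\KK_h$.

\emph{Step 1: coordinates.} Let $\iota:\XX\to[0,1]$ generate $\fX$. Then the map $J(x,a)=(\iota(x),a)$ into $[0,1]^2$ generates $\fX\otimes\fB(\AA)$. By the Doob--Dynkin lemma we can write
$$w=\tilde w\circ J,\quad f=\tilde f\circ J,\quad h=\tilde h\circ\iota,\quad\KK=J^{-1}(\tilde\KK),\quad P(\iota^{-1}(\cdot)|x,a)=\tilde P(\cdot|J(x,a)).$$
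Here $\tilde w\ge1$, $\tilde h\ge0$ and $\tilde f$ are Borel functions with $|\tilde f|\le\tilde w$ for $f\in\mathcal{F}$, the set $\tilde\KK\subset[0,1]\times\AA$ is Borel, and $\tilde P$ is a substochastic kernel on $[0,1]$ given $[0,1]^2$. Define $\tilde\KK_h$ from $\tilde\KK$, $\tilde P$ and $\tilde h$ in the same way as $\KK_h$. Then $\KK_h=J^{-1}(\tilde\KK_h)$.

By Lusin's theorem there are compact sets $C_1\subset C_2\subset\cdots\subset\tilde\KK_h$ whose union carries $\mu_\sigma\circ J^{-1}$ and on each of which the following functions have continuous restrictions: $\tilde w$, $\tilde h$, all the $\tilde f$, and $\int s^p\tilde P(ds|\cdot)$ for all $p\in\NN$. Put $\Gamma_l=J^{-1}(C_l)$. The function $h$ is bounded on each $\Gamma_l$, and $\nu(w\II_{\Gamma_l^c})\to0$ as $l\to\infty$ for every $\nu\in\cE$.

\emph{Step 2: decreasing the variance.} We construct integers $l_1<l_2<\cdots$ and continuous functions $g_i:[0,1]\to[0,1]$ such that, with $c_i(s,a)=(a-g_i(s))^2$, all the sets
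$$\cE_j=\big\{\nu\in\cE:\ \nu(w\II_{\Gamma_{l_i}^c})<2^{-i}\text{ for }i\le j,\ \ \nu(c_i\circ J)<2^{1-i}\text{ for }i<j\big\}$$
are nonempty. Choose $l_1$ so that $\mu_\sigma\in\cE_1$. Suppose that $\cE_j$ has been defined and is nonempty. We claim that $v:=\inf_{\cE_j}V\le2^{-j}$.

Otherwise $v=2^{-j}+2b$ with $b>0$. Let $L\ge1$ bound $h$ on $\Gamma_{l_j}$, and fix an integer $N\ge L\ell/b$. Let $\mu_\tau\in\cE_j$ with $\tau\prec\sigma$. The tail $\rho=(\eta_0P_\tau^N)G_\tau\le\mu_\tau$ is a flow from a measure of mass $\PP_\tau(T>N)\le\ell/N$. By \eqref{eq-drift},
$$\sum_{n\ge N}V_n(\tau)\le\rho(\XX\times\AA)\le\mu_\tau(\Gamma_{l_j}^c)+\rho^\XX(\{h\le L\})\le2^{-j}+b.$$
Hence $V_n(\tau)\ge b/N$ for some $n<N$. Consider the sequence $(\nu_k)$ associated with $\tau$ and $n$. The set $\cE_j$ is defined within $\cE$ by finitely many strict inequalities, so \eqref{eq-weak} shows that $\nu_k\in\cE_j$ for large $k$. Then \eqref{eq-gain} gives $v\le V(\mu_\tau)-b^2/(N^2\ell)$. Since $b$ and $N$ do not depend on $\mu_\tau\in\cE_j$, this contradicts the definition of $v$.

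We can therefore pick $\nu^j\in\cE_j$ with $V(\nu^j)<2^{1-j}$. Continuous functions are dense in $L^2$, so there is $g_j$ with $\nu^j(c_j\circ J)<2^{1-j}$. For $l_{j+1}$ large enough we have $\nu^j\in\cE_{j+1}$, which completes the construction.

\emph{Step 3: the limit.} Put $\tilde\nu^j=\nu^j\circ J^{-1}$. Along a diagonal subsequence, the restriction of $\tilde\nu^j$ to $C_{l_i}$ converges weakly to a measure $\lambda_i$ on $C_{l_i}$, for every $i$. The $\lambda_i$ increase to a finite measure $\tilde\nu$ carried by $\tilde\KK_h$. For $i'>i$,
$$(\lambda_{i'}-\lambda_i)(\tilde w)=\lim_j\tilde\nu^j\big(\tilde w\II_{C_{l_{i'}}\setminus C_{l_i}}\big)\le2^{-i}.$$
Thus $(\tilde\nu-\lambda_i)(\tilde w)\le2^{-i}$, and in particular $\tilde\nu(\tilde w)<\infty$. Let $g$ be a Borel function with $|g|\le\tilde w$ whose restriction to each $C_l$ is continuous. Then $\limsup_j|\tilde\nu^j(g)-\tilde\nu(g)|\le2^{1-i}$ for all $i$, so $\tilde\nu^j(g)\to\tilde\nu(g)$.

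This has three consequences. First, $\tilde\nu(\tilde f)=\mu_\sigma(f)$ for $f\in\mathcal{F}$. Second, testing the flow equation of $\tilde\nu^j$ against the monomials $s^p$ shows that $\tilde\nu$ is a flow from $\tilde\eta_0=\eta_0\circ\iota^{-1}$ for the kernel $\tilde P$. Third, $\sum_i\tilde\nu(c_i)<\infty$, so $\tilde\nu$ is carried by the graph of $\tilde\phi=\limsup_ig_i$. Lemma \ref{lem-drift}, applied to $\tilde P$, now gives
\begin{equation}
\label{eq-tilde}
\tilde\nu=\sum_{t\ge0}\big(\tilde\eta_0\tilde P_{\tilde\phi}^t\big)\otimes\delta_{\tilde\phi}.
\end{equation}

\emph{Step 4: return to $\XX$.} Put $\phi(x)=\tilde\phi(\iota(x))$ if $(\iota(x),\tilde\phi(\iota(x)))\in\tilde\KK$, and $\phi(x)=\theta(x)$ otherwise. Then $\phi\in\mathbb{D}$. We claim that $(\eta_0P_\phi^t)\circ\iota^{-1}=\tilde\eta_0\tilde P^t_{\tilde\phi}$ for all $t$. This holds for $t=0$. If it holds for $t$, then $\phi=\tilde\phi\circ\iota$ almost everywhere for $\eta_0P_\phi^t$, because each term of \eqref{eq-tilde} is carried by $\tilde\KK$. The claim for $t+1$ follows from the definition of $\tilde P$. Consequently $\mu_\phi\circ J^{-1}=\tilde\nu$, and $\phi$ has the required properties.
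\end{proof}

We now describe the perturbations. Fix $\tau\in\mathbb{S}$ and $n\in\NN$, and put $\zeta_n=\eta_0P_\tau^n$. For a measurable $u:\XX\to[-1,1]$, let $\pi^u$ be the Markov policy that uses
$$\big[1+u(x)(a-m_\tau(x))\big]\tau(da|x)$$
at time $n$ and uses $\tau$ at all other times. Write $\mu^u$ for its occupancy measure.

\begin{lemma}
\label{lem-pert}
We have $\PP_{\pi^u}\le2\PP_\tau$. For each $f\in L^1(\mu_\tau)$ there is $D_f\in L^1(\zeta_n)$ such that, for all $u$,
\begin{equation}
\label{eq-linear}
\mu^u(f)-\mu_\tau(f)=\EE_\tau\Big[u(X_n)(A_n-m_\tau(X_n))\sum_{n\le t<T}f(X_t,A_t)\Big]=\zeta_n(uD_f).
\end{equation}
If $|u_k|=1$ on $R_\tau$ and $u_k\to0$ weakly$^*$ in $L^\infty(\zeta_n)$, then $\mu^{u_k}(f)\to\mu_\tau(f)$ for all $f\in L^1(\mu_\tau)$, and
$$\limsup_kV(\mu^{u_k})\le V(\mu_\tau)-V_n(\tau)^2/\mu_\tau(\XX\times\AA).$$
\end{lemma}
\begin{proof}
The density of $\PP_{\pi^u}$ with respect to $\PP_\tau$ is $1+u(X_n)(A_n-m_\tau(X_n))\le2$. The variable $A_n-m_\tau(X_n)$ is centred given the history up to $X_n$, so the times $t<n$ do not contribute to $\mu^u(f)-\mu_\tau(f)$. Conditioning on $X_n$ defines $D_f$. This proves \eqref{eq-linear} and the convergence statement.

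Put $e(x,a)=a-m_\tau(x)$. Only time $n$ contributes to $\mu^{u_k}(u_ke)$, and its contribution is $(\zeta_n\otimes\tau)(u_k^2e^2)=V_n(\tau)$. Taking $g=m_\tau+\varepsilon u_k$ in the definition of $V$, we get
$$V(\mu^{u_k})\le\mu^{u_k}(e^2)-2\varepsilon V_n(\tau)+\varepsilon^2\mu^{u_k}(\XX\times\AA).$$
Let $k\to\infty$ and choose $\varepsilon=V_n(\tau)/\mu_\tau(\XX\times\AA)$.
\end{proof}

The first application is a version of the Feinberg--Piunovskiy theorem in which only the given policy is required to avoid atoms, and only where it randomizes.

\begin{theorem}
\label{thm-finite}
Let $d<\infty$, and let $\sigma\in\mathbb{S}$ be such that $\mathcal{R}(\sigma)$ is defined. If $R_\sigma$ contains no atom of $\mu_\sigma^\XX$, then $\mathcal{R}(\sigma)\in\mathcal{R}(\mathbb{D})$.
\end{theorem}
\begin{proof}
If $\mu_\sigma^\XX(R_\sigma)=0$, take $\phi=m_\sigma$ outside $R_\sigma$ and $\phi=\theta$ on $R_\sigma$. Otherwise there is a function $U$ that is uniformly distributed under the normalized restriction of $\mu_\sigma^\XX$ to $R_\sigma$. Passing to a factor for which $U$, $\sigma$ and $r$ are measurable preserves the hypothesis. We may thus assume that $\fX$ is generated by a refining sequence of finite partitions $\mathcal{P}_k$.

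We apply Proposition \ref{prop-scheme} with $w=1+\sum_i|r_i|$ and $\mathcal{F}=\{1,r_1,\ldots,r_d\}$. Let $\tau\prec\sigma$ with $\mu_\tau\in\cE$, and let $n\in\NN$. The measure $\zeta_n\ll\mu_\sigma^\XX$ is atomless on $R_\sigma$. By Lyapunov's convexity theorem, each set $B\cap R_\sigma$ with $B\in\mathcal{P}_k$ splits into two parts over which the functions $1$ and $D_f$, $f\in\mathcal{F}$, have equal $\zeta_n$-integrals. Let $u_k$ be $1$ on the first parts, $-1$ on the second parts, and $0$ outside $R_\sigma$.

Then $\mu^{u_k}\le2\mu_\tau$, and $\mu^{u_k}\in\cE$ by \eqref{eq-linear}. Moreover, $u_k$ is $\zeta_n$-orthogonal to the $\mathcal{P}_j$-measurable functions for all $j\le k$, so $u_k\to0$ weakly$^*$. Lemma \ref{lem-pert} gives \eqref{eq-weak} and \eqref{eq-gain}.
\end{proof}

The next theorem is the central result of this section. With infinitely many constraints, the perturbations can no longer be chosen by Lyapunov's theorem. We let them violate the constraints and then repair the error.

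\begin{theorem}
\label{thm-factor}
Let $\fG$ be a factor and let $\sigma\in\mathbb{S}_{\fG}$. If $R_\sigma$ contains no $\fG$-atom of $\mu_\sigma^\XX$, then there is $\phi\in\mathbb{D}$ such that $\mu_\phi=\mu_\sigma$ on $\fG\otimes\fB(\AA)$.
\end{theorem}
\begin{proof}
As before, we may suppose that $\mu_\sigma^\XX(R_\sigma)>0$. Let $\lambda$ be the normalized restriction of $\mu_\sigma^\XX$ to $R_\sigma$. Maharam's lemma provides a function $U$ that is uniform and independent of $\fG$ under $\lambda$. By passing to a factor that contains $\fG$ and makes $U$ measurable, we may assume that $\fX$ is countably generated.

Let $u_k$ be the $k$-th Rademacher function of $U$ on $R_\sigma$, with values $\pm1$, and let $u_k=0$ elsewhere. For every bounded $\fG$-measurable function $\psi$,
\begin{equation}
\label{eq-orth}
\lambda(u_ku_l\psi)=0\qquad\text{if }k\ne l.
\end{equation}
We will use twice that a uniformly bounded orthogonal sequence on a probability space tends to $0$ weakly$^*$ in $L^\infty$. This follows from Bessel's inequality and the density of $L^2$ in $L^1$.

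We apply Proposition \ref{prop-scheme} with $w=1$, taking for $\mathcal{F}$ the indicators of a countable algebra that generates $\fG\otimes\fB(\AA)$. Thus
$$\cE=\{\nu\in\OO:\nu\ll\mu_\sigma,\ \bar\nu=\bar\mu_\sigma\}.$$
Fix $n\in\NN$ and $\tau=q\sigma\prec\sigma$ with $\mu_\tau\in\cE$. Let $p$ be the density of $\zeta_n\mathbb{I}_{R_\sigma}$ with respect to $\lambda$. Since $u_k\to0$ weakly$^*$ in $L^\infty(\lambda)$, the same holds in $L^\infty(\zeta_n)$. By Lemma \ref{lem-pert}, the measures $\mu^{u_k}$ satisfy \eqref{eq-weak} and \eqref{eq-gain}. In view of \eqref{eq-lip}, it remains to find $\nu_k\in\cE$ with $\|\nu_k-\mu^{u_k}\|\to0$.

\emph{Step 1: the error $\varepsilon_k=\|\bar\mu^{u_k}-\bar\mu_\sigma\|$ tends to $0$.} Since $\bar\mu_\sigma=\bar\mu_\tau$, there are $\fG\otimes\fB(\AA)$-measurable functions $f_k$ with $|f_k|\le1$ and $\varepsilon_k=\mu^{u_k}(f_k)-\mu_\tau(f_k)$. Let $\widehat\EE$ denote expectation for the process with initial distribution $\lambda$ and policy $\sigma$. By \eqref{eq-linear}, the Markov property at time $n$ and a change of measure,
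\begin{equation}
\label{eq-error}
\varepsilon_k=\sum_{t\ge0}\widehat\EE\big[u_k(X_0)f_k(X_t,A_t)F_t\big],
\end{equation}
where
$$F_t=p(X_0)\,(A_0-m_\tau(X_0))\,\II_{\{T>t\}}\prod_{s=0}^tq(X_s,A_s).$$
The variables $F_t$ do not depend on $k$, and $\sum_t\widehat\EE|F_t|\le\sum_t\zeta_nP_\tau^t(\XX)\le\ell$.

Fix $t$. Because $\fG$ is a factor and $\sigma\in\mathbb{S}_{\fG}$, we have $\widehat\EE[(f_kf_l)(X_t,A_t)\mid X_0]=\psi(X_0)$ for a bounded $\fG$-measurable $\psi$. By \eqref{eq-orth}, the variables $u_k(X_0)f_k(X_t,A_t)$, $k\ge1$, are orthogonal. They are also bounded by $1$, so each term of \eqref{eq-error} tends to $0$. Dominated convergence gives $\varepsilon_k\to0$.

\emph{Step 2: the repair.} Fix $k$ and write $\pi'=\pi^{u_k}$ and $\nu'=\mu^{u_k}$. Choose a $\fG\otimes\fB(\AA)$-measurable function $\chi$ with values in $[0,1]$ such that $\chi\bar\nu'=\bar\nu'\wedge\bar\mu_\sigma$. Then $\nu'(1-\chi)\le\varepsilon_k$. The idea is to accept each action proposed by $\pi'$ with probability $\chi$, and to switch at the first rejection to a policy that supplies the missing part of $\bar\mu_\sigma$.

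Put $W_{-1}=1$ and $W_t=\prod_{s\le t}\chi(X_s,A_s)$. Define measures $\nu^\circ$ on $\XX\times\AA$ and $\zeta$ on $\XX$ by
$$\nu^\circ(f)=\EE_{\pi'}\Big[\sum_{t<T}W_tf(X_t,A_t)\Big],\qquad\zeta(g)=\EE_{\pi'}\Big[\sum_{t<T}(W_{t-1}-W_t)g(X_t)\Big].$$
Separating the term $t=0$ in $\EE_{\pi'}[\sum_{t<T}W_{t-1}g(X_t)]$ gives
\begin{equation}
\label{eq-killed}
(\nu^\circ)^\XX+\zeta=\eta_0+\nu^\circ P.
\end{equation}
Since $\nu^\circ\le\chi\nu'$, the measure $\bar\mu_\sigma-\bar\nu^\circ$ is nonnegative. By \eqref{eq-killed} it is a flow from $\bar\zeta$ in $\mathsf{M}_{\fG}$, and it is dominated by $\bar\mu_\sigma$. Remark \ref{rem-basic}(a) and Lemma \ref{lem-h}, applied in $\mathsf{M}_{\fG}$, yield $\sigma'\in\mathbb{S}_{\fG}$ with $\sigma'\prec\sigma$ and $\bar\mu_\sigma-\bar\nu^\circ=\bar\zeta G_{\sigma'}$. In $\mathsf{M}$, put
$$\nu_k=\nu^\circ+\zeta G_{\sigma'}.$$
Then $\bar\nu_k=\bar\mu_\sigma$. In particular $\nu_k$ is finite, and by \eqref{eq-killed} it is a flow from $\eta_0$. We have $\nu^\circ\le2\mu_\tau$ and $\zeta\le2\mu_\tau^\XX$, so $\nu_k\ll\mu_\sigma$ by Remark \ref{rem-basic}(d). Lemma \ref{lem-h} shows that $\nu_k\in\OO$. Hence $\nu_k\in\cE$.

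\emph{Step 3: the repair is small.} For $t<T$ we have $1-W_t\le\sum_{s<T}(1-\chi(X_s,A_s))$. Therefore, for every $N\in\NN$,
$$\|\nu'-\nu^\circ\|=\EE_{\pi'}\Big[\sum_{t<T}(1-W_t)\Big]\le N\varepsilon_k+2\,\EE_\tau[(T-N)^+].$$
Letting $k\to\infty$ and then $N\to\infty$ shows that $\|\nu'-\nu^\circ\|\to0$. The mass of $\zeta G_{\sigma'}$ equals $\ell-\nu^\circ(\XX\times\AA)$, which is at most $\varepsilon_k+\|\nu'-\nu^\circ\|$. Thus $\|\nu_k-\mu^{u_k}\|\to0$, as required.
\end{proof}

Theorem \ref{thm-factor} applies to any absorbing model once a signal is added to the state. Let $(Z_t)$ be a homogeneous Markov chain on a measurable space $\ZZ$, with initial law $\xi$ and transition kernel $\Theta$. The \emph{extended model} has states $(x,z)$, action sets $\AA(x)$, transition law $Q(\cdot|x,a)\otimes\Theta(\cdot|z)$, initial law $\eta\otimes\xi$ and absorbing set $\Delta\times\ZZ$.

\begin{corollary}
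\label{cor-signal}
Suppose that $\xi\Theta^t$ is atomless for every $t\in\NN$. For each $\pi\in\mathbf{\Pi}$ and each factor $\fH$ of $\mathsf{M}$, the extended model has a deterministic stationary policy $\phi(x,z)$ such that the $(x,a)$-marginal of its occupancy measure agrees with $\mu_\pi$ on $\fH\otimes\fB(\AA)$. If $\fX$ is countably generated, one may take $\fH=\fX$.
\end{corollary}
\begin{proof}
By the argument of Remark \ref{rem-basic}(c), the laws of $(X_t,A_t)$ under any policy of the extended model are those of a Markov policy of $\mathsf{M}$. The extended model is therefore absorbing, and $\fG=\{H\times\ZZ:H\in\fH\}$ is a factor of it. Take $\sigma\in\mathbb{S}_{\fH}$ as in Lemma \ref{lem-factor}(b). Its state occupancy measure in the extended model is $\sum_t\eta_0P_\sigma^t\otimes\xi\Theta^t$.

A $\fG$-atom $E$ of this sum would be a $\fG$-atom of one of its terms, say the $t$-th. Cut $\ZZ$ into $N$ sets $\ZZ_i$ of $\xi\Theta^t$-measure $1/N$. Up to null sets of that term, $E\cap(\XX\times\ZZ_i)=E\cap(H_i\times\ZZ)$, where the sets $H_i\in\fH$ can be taken disjoint. So $E$ is essentially contained in $\bigcup_iH_i\times\ZZ_i$ and has measure at most $1/N$. As $N$ is arbitrary, this is impossible, and Theorem \ref{thm-factor} applies.
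\end{proof}

\section{Sufficiency of finite mixtures and their minimal order}
\label{sec-4}

In this section we split a policy at its atoms and purify each of the pieces. This gives the sufficiency result, Theorem \ref{thm-main}. We then compare the order obtained with the minimal one in Theorem \ref{thm-order}.

\bigskip

We first adapt the splitting procedure of Feinberg and Rothblum \cite{FR12} to a measurable state space.

\begin{lemma}
\label{lem-split}
Let $\sigma\in\mathbb{S}$, and let $E_1,\ldots,E_I$ be disjoint atoms of $\mu_\sigma^\XX$, with union $E$. Suppose that on each $E_i$ the kernel $\sigma$ is constant, with finite support $S_i$, and put $k=\sum_i(\card S_i-1)$. Then $\mu_\sigma$ is a convex combination of at most $k+1$ measures $\mu_{\sigma_j}$, where $\sigma_j\in\mathbb{S}$ equals $\sigma$ outside $E$ and plays a fixed action of $S_i$ on each $E_i$.
\end{lemma}
\begin{proof}
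We argue by induction on $k$, the case $k=0$ being trivial. We may discard the atoms with $\card S_i=1$. Choose $a_i\in S_i$, and let $\sigma_0$ play $a_i$ on $E_i$ and equal $\sigma$ outside $E$. Since $\mu_{\sigma_0}\ll\mu_\sigma$, we have $\mu_{\sigma_0}^\XX=c_i\mu_\sigma^\XX$ on $E_i$ for some constant $c_i$. Let $\beta$ be the largest number in $[0,1]$ such that $\beta c_i\le\sigma(\{a_i\}|x)$ for all $i$ and all $x\in E_i$. Then $\beta\mu_{\sigma_0}\le\mu_\sigma$ on $E\times\AA$.

For $\tau\in\{\sigma,\sigma_0\}$, decomposing according to the most recent visit to $E$ gives
$$\mu_\tau^\XX\mathbb{I}_{E^c}=\big(\eta_0+(\II_{E\times\AA}\,\mu_\tau)P\big)\mathbb{I}_{E^c}\sum_{s\ge0}(P_\sigma\mathbb{I}_{E^c})^s.$$
Hence $\beta\mu_{\sigma_0}\le\mu_\sigma$ everywhere, and $\rho=\mu_\sigma-\beta\mu_{\sigma_0}$ is a flow from $(1-\beta)\eta_0$ dominated by $\mu_\sigma$. It has a disintegration $\sigma'$ that equals $\sigma$ outside $E$ and is constant on each $E_i$, with support in $S_i$; we take $\sigma'=\delta_{a_i}$ on $E_i$ if $\rho^\XX(E_i)=0$. By Lemma \ref{lem-h}, $\rho=(1-\beta)\mu_{\sigma'}$.

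If $\beta=1$, the proof is complete. Otherwise $\rho(E_i\times\{a_i\})=0$ for some $i$, so the support of $\sigma'$ on that $E_i$ is a proper subset of $S_i$. The induction hypothesis then applies to $\sigma'$ and to those $E_i$ that $\rho^\XX$ charges.
\end{proof}

Let $\sigma\in\mathbb{S}$. For $E\in\fX$ with $\mu_\sigma^\XX(E)>0$, let $k_\sigma(E)\in\NN\cup\{\infty\}$ be the number of points in the support of $\mu_\sigma(E\times\cdot)$, minus one. If $E$ is an atom, then $\sigma$ is almost everywhere constant on $E$, and $k_\sigma(E)$ is the number of extra actions used there.

\begin{definition}
\label{def-kappa}
\begin{enumerate}[label=(\alph*)]
\item Let $\kappa(\mu_\sigma)$ be the sum of $k_\sigma(E)$ over a maximal disjoint family of atoms of $\mu_\sigma^\XX$, and put $\kappa(\mathsf{M})=\sup_{\sigma\in\mathbb{C}}\kappa(\mu_\sigma)$.
\item Let $\fG$ be a factor and let $\sigma\in\mathbb{S}_{\fG}$. Consider the finite, possibly empty, disjoint families of atoms $E_i\in\fG$ of $\bar\mu_\sigma^\XX$ such that $R_\sigma\setminus\bigcup_iE_i$ contains no $\fG$-atom of $\mu_\sigma^\XX$. Let $\kappa_{\fG}(\sigma)$ be the infimum of $\sum_ik_\sigma(E_i)$ over these families, with $\inf\emptyset=\infty$, and put $\kappa_{\fG}(\mathsf{M})=\sup_{\sigma\in\mathbb{S}_{\fG}}\kappa_{\fG}(\sigma)$.
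\end{enumerate}
\end{definition}

We can now state the main result.

\begin{theorem}
\label{thm-main}
Suppose that the model $\mathsf{M}$ is absorbing.
\begin{enumerate}[label=(\alph*)]
\item Let $d<\infty$. If $\mathcal{R}(\pi)$ is defined, then it is attained by a mixture of order $1+\min\{d,\kappa(\mu_\pi)\}$. Moreover,
$$\mathcal{R}(\mathbf{\Pi})=\mathcal{R}\big(\mathbb{F}_{1+\min\{d,\kappa(\mathsf{M})\}}\big).$$
\item Let $\fG$ be a factor. If $\sigma\in\mathbb{S}_{\fG}$ and $\kappa_{\fG}(\sigma)<\infty$, then there is $\gamma\in\mathbb{F}_{1+\kappa_{\fG}(\sigma)}$ with $\mu_\gamma=\mu_\sigma$ on $\fG\otimes\fB(\AA)$. If $\kappa_{\fG}(\mathsf{M})<\infty$, then
$$\mathcal{R}(\mathbf{\Pi})=\mathcal{R}\big(\mathbb{F}_{1+\kappa_{\fG}(\mathsf{M})}\big)$$
for every $\fG\otimes\fB(\AA)$-measurable reward with $d\le\infty$ components.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $\mu_\pi=\mu_\sigma$ with $\sigma\in\mathbb{S}$, and suppose first that $\kappa(\mu_\sigma)<\infty$. Then there are finitely many disjoint atoms $E_i$, on each of which $\sigma$ is constant and finitely supported, such that $R_\sigma\setminus\bigcup_iE_i$ contains no atom. Lemma \ref{lem-split} expresses $\mu_\sigma$ as a convex combination of at most $1+\kappa(\mu_\sigma)$ measures $\mu_{\sigma_j}$, and we keep only the positive weights. Each $\mathcal{R}(\sigma_j)$ is then defined. Since $\mu_{\sigma_j}\ll\mu_\sigma$ and $R_{\sigma_j}=R_\sigma\setminus\bigcup_iE_i$, Theorem \ref{thm-finite} gives $\mathcal{R}(\sigma_j)\in\mathcal{R}(\mathbb{D})$. The order $1+\kappa(\mu_\pi)$ therefore suffices.

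To obtain the order $d+1$, choose a factor $\fH$ for which $r$ is measurable. Apply Corollary \ref{cor-signal} to a signal that is uniform on $[0,1]$ and constant in time. We get a measurable $\phi$ such that
$$\mu_\pi=\int_0^1\mu_{\phi(\cdot,z)}\,dz\quad\text{on }\fH\otimes\fB(\AA).$$
By Fubini's theorem, $\mathcal{R}(\phi(\cdot,z))$ is defined for almost every $z$ and has mean $\mathcal{R}(\pi)$. The mean of an integrable random vector with values in a convex subset of $\RR^d$ belongs to that subset \cite[Section 2.7]{Ferguson}. So $\mathcal{R}(\pi)$ lies in the convex hull of $\mathcal{R}(\mathbb{D})$, and Carath\'eodory's theorem gives $\gamma\in\mathbb{F}_{d+1}$ with $\mathcal{R}(\gamma)=\mathcal{R}(\pi)$.

Finally, $\mu_\gamma$ has a disintegration in $\mathbb{C}$, which generates it by Lemma \ref{lem-h}. Hence $\kappa(\mu_\gamma)\le\kappa(\mathsf{M})$. Applying the first statement to $\gamma$ proves the second.

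(b) Take atoms $E_i$ of $\bar\mu_\sigma^\XX$ that realize $\kappa_{\fG}(\sigma)$. After removing null sets of $\fG$, the kernel $\sigma$ is constant on each of them. Lemma \ref{lem-split}, applied in $\mathsf{M}_{\fG}$, gives $\bar\mu_\sigma=\sum_j\alpha_j\bar\mu_{\sigma_j}$ with $\sigma_j\in\mathbb{S}_{\fG}$ and at most $1+\kappa_{\fG}(\sigma)$ terms. For all $x$ we have $\sigma_j(\cdot|x)\ll\sigma(\cdot|x)$, so $\mu_{\sigma_j}\ll\mu_\sigma$ in $\mathsf{M}$ by Remark \ref{rem-basic}(d). Thus $R_{\sigma_j}=R_\sigma\setminus\bigcup_iE_i$ contains no $\fG$-atom of $\mu_{\sigma_j}^\XX$. Theorem \ref{thm-factor} provides $\phi_j\in\mathbb{D}$ with $\bar\mu_{\phi_j}=\bar\mu_{\sigma_j}$, and we take $\mu_\gamma=\sum_j\alpha_j\mu_{\phi_j}$. The last statement follows from Lemma \ref{lem-factor}(b).
\end{proof}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item If $\XX$ is a Borel space, then $\kappa(\mathsf{M})=\sum_x(\card\AA(x)-1)$, where $x$ ranges over the states outside $\Delta$ that some policy visits with positive probability. Indeed, the atoms are points, which gives one inequality. By Theorem \ref{thm-main}(a), each such $x$ is visited with positive probability under some policy in $\mathbb{D}$, whatever action is assigned to $x$. Mixing finitely many of these policies gives the other inequality.

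\item Let $\XX=\mathbf{Y}\times\ZZ$ be a product of Borel spaces, and suppose that the first coordinate generates a factor $\fG$. Let $\mathbf{Y}_0\subset\mathbf{Y}$ be finite. Assume that, under each policy in $\mathbb{S}_{\fG}$ and before absorption, the conditional law of $Z_t$ given $Y_t$ is almost surely atomless on $\{Y_t\notin\mathbf{Y}_0\}$. Then $\kappa_{\fG}(\mathsf{M})\le\sum_{y\in\mathbf{Y}_0}(\card\AA(y)-1)$. For example, $y$ may be the wear of a machine and $z$ a continuously distributed sensor drift that is reset to zero whenever the machine is new. With two actions, a mixture of two deterministic stationary policies then reproduces the entire wear--action occupancy measure of any policy.

\item The measurability assumption in Theorem \ref{thm-main}(b) cannot be dropped for even one component of $r$. Let $\AA=\{0,1\}$, and start at $(0,z)$ with $z$ uniform on $[0,1]$. Action $0$ leads to absorption. Action $1$ leads to $(1,y,z)$, with $y$ uniform and independent of $z$, where one more action is taken before absorption. The factor $\fG$ that ignores $z$ has $\kappa_{\fG}(\mathsf{M})=0$.

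Let $\pi$ play $1$ with probability $z$ at $(0,z)$, and play $\II_{\{z\le y\}}$ at $(1,y,z)$. Take as an additional criterion the probability of deviating from this second rule. Suppose that a mixture matches both this criterion and $\bar\mu_\pi$, and let $p(z)$ be its probability of playing $1$ at $(0,z)$. Then $\int_0^yp(z)\,dz=y^2/2$ for almost every $y$, so $p(z)=z$ almost everywhere. For a finite mixture, however, $p$ takes only finitely many values.
\end{enumerate}
\end{remark}

We turn to lower bounds. Let $n_d$ be the least $n$ such that $\mathbb{F}_n$ is sufficient for every bounded reward with $d$ components, with $n_d=\infty$ if there is no such $n$. Define $n_d^+$ in the same way, asking only that each vector of $\mathcal{R}(\mathbf{\Pi})$ be dominated componentwise by a vector of $\mathcal{R}(\mathbb{F}_n)$. This weaker requirement is the one that matters in constrained optimization.

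We call $\mathsf{M}$ \emph{saturated} if, for every $\sigma\in\mathbb{S}$ and every countably generated $\fG\subset\fX$, each $\fG$-atom of $\mu_\sigma^\XX$ contained in $R_\sigma$ contains an atom. In other words, the atomless part of the randomization region is nowhere essentially countably generated.

\begin{theorem}
\label{thm-order}
Suppose that the model $\mathsf{M}$ is absorbing, and write $\kappa=\kappa(\mathsf{M})$.
\begin{enumerate}[label=(\alph*)]
\item For every $d\in\NN^*$,
$$n_d^+=\min\{d,\kappa+1\}\le n_d\le\min\{d,\kappa\}+1.$$
In particular, $n_d=\kappa+1$ whenever $d>\kappa$.
\item Suppose that $\AA$ is finite. If $\mathsf{M}$ is saturated, then $n_\infty=\kappa+1$. Otherwise $n_\infty=\infty$, and even $\bigcup_n\mathbb{F}_n$ fails to be sufficient for some bounded reward with countably many components.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Clearly $n_d^+\le n_d$, and the upper bound on $n_d$ is Theorem \ref{thm-main}(a). By that theorem, each performance vector lies in a polytope with vertices in $\mathcal{R}(\mathbb{D})$. Moving it in the direction $(1,\ldots,1)$ as far as possible within the polytope, we reach a face of dimension at most $d-1$. Hence $n_d^+\le d$. It remains to show that $n_d^+>k$ for every integer $k$ with $1\le k\le\min\{d-1,\kappa\}$.

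Choose $\sigma\in\mathbb{C}$ with $\kappa(\mu_\sigma)\ge k$. Let $E_1,E_2,\ldots$ be a maximal disjoint family of atoms of $\mu_\sigma^\XX$, chosen so that $\sigma$ is constant on $E_i$, with support $S_i$. Fix $I$ such that $\sum_{i\le I}(\card S_i-1)\ge k$.

We first remove the randomization outside finitely many atoms. For $N\ge I$, let $\sigma'$ play a fixed action of $S_i$ on each $E_i$ with $i>N$, and equal $\sigma$ elsewhere. The processes under $\sigma$ and $\sigma'$ agree until they enter $\bigcup_{i>N}E_i$, an event of probability at most $\sum_{i>N}\mu_\sigma^\XX(E_i)$. We can therefore choose $N$ so that $\mu_{\sigma'}^\XX(E_i)>0$ for all $i\le I$. Put $E=\bigcup_{i\le N}E_i$.

Consider the auxiliary model in which the feasible pairs outside $E$ are those of $\KK(\sigma)$, while each $x\in E$ has a single action, with transition law $\int Q(\cdot|x,a)\sigma(da|x)$. Its state processes are state processes of $\mathsf{M}$, so it is absorbing. The policy induced by $\sigma'$ in this model has state occupancy measure $\mu_{\sigma'}^\XX\ll\mu_\sigma^\XX$, and its randomization region contains no atom. Apply Theorem \ref{thm-finite} with the rewards $\II_{E_i\times\AA}$, $i\le I$, and let $\psi$ be the resulting deterministic policy. Let $\sigma^*\in\mathbb{C}$ equal $\sigma$ on $E$ and $\delta_\psi$ outside $E$. Then $\KK(\sigma^*)\subset\KK(\sigma)$, and $\mu_{\sigma^*}^\XX(E_i)>0$ for $i\le I$.

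Let $\OO^*$ be the convex set of occupancy measures carried by $\KK(\sigma^*)$. These measures are absolutely continuous with respect to $\mu_\sigma$. If $\phi\in\mathbb{D}$ and $\mu_\phi\in\OO^*$, then, $\mu_\phi^\XX$-almost everywhere, $\phi$ equals $\psi$ outside $E$ and a constant of $S_i$ on each $E_i$ with $i\le N$. So $\OO^*$ contains only finitely many measures $\mu_\phi$ with $\phi\in\mathbb{D}$.

For $i\le I$ and $b\in S_i$, put $f_{i,b}(x,a)=\II_{E_i}(x)\big(\II_{\{a=b\}}-\sigma(\{b\}|x)\big)$. The map $\nu\mapsto(\nu(f_{i,b}))_{i,b}$ vanishes at $\mu_{\sigma^*}$. If $\sigma^*$ is modified so as to play $b\in S_i$ on $E_i$, the probability of reaching $E_i$ is unchanged. The image of the modified occupancy measure is then a positive multiple of $\delta_b-\sigma(\cdot|x)$, $x\in E_i$, in block $i$, and is zero in the other blocks. These vectors span a space of dimension $\sum_{i\le I}(\card S_i-1)\ge k$. Hence some $k$ of the functions $f_{i,b}$, say $r_1,\ldots,r_k$, map $\OO^*$ onto a subset of $\RR^k$ with nonempty interior.

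The convex combinations of $k$ deterministic measures in $\OO^*$ are mapped into a finite union of polytopes of dimension at most $k-1$. Choose $\mu\in\OO^*$ whose image is outside this union. Put
$$r_{k+1}=-\II_{\KK(\sigma^*)^c}-(r_1+\cdots+r_k),$$
and let any remaining components of $r$ be zero. Suppose that $\gamma\in\mathbb{F}_k$ satisfies $\mu_\gamma(r)\ge\mu(r)$. Summing the components gives $-\mu_\gamma(\KK(\sigma^*)^c)\ge0$. So all the inequalities are equalities, and the deterministic measures that appear in $\mu_\gamma$ with positive weight belong to $\OO^*$. This contradicts the choice of $\mu$.

(b) Here $\mathbb{S}=\mathbb{C}$, and part (a) gives $n_\infty\ge\sup_dn_d=\kappa+1$. Suppose that $\mathsf{M}$ is saturated and that $\kappa<\infty$. Given a reward, choose a factor $\fG$ for which it is measurable, and a real function $\iota$ that generates $\fG$. Let $\sigma\in\mathbb{S}_{\fG}$. Up to null sets, $R_\sigma$ contains finitely many atoms $E_i$ of $\mu_\sigma^\XX$, and $\sum_ik_\sigma(E_i)\le\kappa$. Each $E_i$ is essentially contained in a level set $E_i'$ of $\iota$. This level set is an atom of $\bar\mu_\sigma^\XX$ on which $\sigma$ is constant, so $k_\sigma(E_i')=k_\sigma(E_i)$. The set $R_\sigma\setminus\bigcup_iE_i'$ contains no atom and hence, by saturation, no $\fG$-atom. Thus $\kappa_{\fG}(\mathsf{M})\le\kappa$, and Theorem \ref{thm-main}(b) gives $n_\infty\le\kappa+1$.

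Suppose now that $\mathsf{M}$ is not saturated. Then there are $\sigma\in\mathbb{S}$, a countably generated $\fG$, and a $\fG$-atom $B\subset R_\sigma\setminus\Delta$ of $\mu_\sigma^\XX$ that contains no atom. By shrinking $B$, we may assume that $B\times\{a_0,a_1\}\subset\KK(\sigma)$ for two distinct actions $a_0$ and $a_1$. Theorem \ref{thm-main}(a), applied to $\sigma$ and the rewards $\II_{B\times\AA}$ and $\II_{\KK(\sigma)^c}$, gives $\psi\in\mathbb{D}$ such that $\mu_\psi^\XX(B)>0$ and $\mu_\psi$ is carried by $\KK(\sigma)$. After a change on a null set, the graph of $\psi$ lies in $\KK(\sigma)$.

Let $\xi\ne0$ be the subprobability law, under $\psi$, of the state at the first entrance to $B$. It is atomless, because $\xi\ll\mu_\sigma^\XX$. So there is a measurable $p:B\to(0,1)$ with $\xi(\{p<\varepsilon\})>0$ for all $\varepsilon>0$. Let $\pi$ follow $\psi$ outside $B$ and play $a_0$ in $B$, except that at the first visit to $B$ it plays $a_1$ with probability $p(x)$. Put
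$$\KK'=(B\times\{a_0,a_1\})\cup\{(x,\psi(x)):x\notin B\}.$$
Take as rewards $\II_{(\KK')^c}$ and the functions $\II_{(B\cap H)\times\{a_1\}}$, where $H$ ranges over a countable algebra that generates $\fG$.

Suppose that a finite convex combination $\sum_j\alpha_j\mu_{\phi_j}$, with $\alpha_j>0$ and $\phi_j\in\mathbb{D}$, has the same performance vector as $\pi$. Each $\mu_{\phi_j}$ is carried by $\KK'$, so $\mu_{\phi_j}\ll\mu_\sigma$ and $\mu_{\phi_j}^\XX\ge\xi$. Since $B$ is a $\fG$-atom of $\mu_\sigma^\XX$, the equality of the performance vectors extends to
\begin{equation}
\label{eq-nonsat}
\sum_j\alpha_j\,\mu_{\phi_j}^\XX(C\cap\{\phi_j=a_1\})=\int_Cp\,d\xi\qquad\text{for all measurable }C\subset B.
\end{equation}
For $C_j=\{x\in B:\phi_j(x)=a_1,\ p(x)<\alpha_j\}$ this gives $\alpha_j\xi(C_j)\le\int_{C_j}p\,d\xi$, which forces $\xi(C_j)=0$. The set $C=\{p<\min_j\alpha_j\}\setminus\bigcup_jC_j$ then has positive $\xi$-measure, and no $\phi_j$ takes the value $a_1$ on it. This contradicts \eqref{eq-nonsat}.
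\end{proof}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item When $d\le\kappa$, the number $\kappa$ does not determine $n_d$. Consider a single initial state with $d+1$ actions, each followed by absorption. Then $\kappa=d$, and affinely independent rewards show that $n_d=d+1$. Now start instead at a uniform point of $[0,1]$, where the controller chooses between absorption and a move to that state. Again $\kappa=d$. Shrinking the set on which the move is chosen joins every vector of $\mathcal{R}(\mathbb{D})$ by a path to the vector of immediate absorption. By the Fenchel--Bunt theorem \cite[Theorem 18]{Eggleston}, each point of the convex hull of a connected subset of $\RR^d$ is a convex combination of $d$ of its points. Hence $n_d=d$ in this model.

\item Theorem \ref{thm-order} concerns the worst performance vector of a model. For an individual vector $\alpha$, \cite[Proposition 4.5]{DP-mix} states that the minimal order is one plus the least dimension of a face of $\OO$ generated by a measure with performance $\alpha$. This quantity is in general only an upper bound. Take $d\ge2$ equally likely initial states, actions $0$ and $1$, absorption after one step, and $r_i(x,a)=a\II_{\{x=i\}}$. Then $\OO$ is a $d$-dimensional cube on which $\mu\mapsto\mu(r)$ is injective. Its centre generates the whole cube, yet it is a mixture of the two constant policies. The same example contradicts the second item of \cite[Theorem 4.3]{DP-mix}. It does not affect \cite[Theorem 4.4]{DP-mix}, and none of these statements has been used above.
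\end{enumerate}
\end{remark}

\end{document}
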